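\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\lf}{{\leftarrow}}
\newcommand{\rt}{{\rightarrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{Learning a Hidden Spin Lattice from Its Surface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the Hamiltonian in the interior of an interacting quantum magnet can be learned when no interior spin can be prepared, controlled, or measured.
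We consider spins $1/2$ on a known subset of $\Z^d$, $d\ge2$, with arbitrary local fields and arbitrary invertible nearest-neighbor exchange matrices.
The hidden spins are at infinite temperature.
The only operations are preparation of individual probe spins, free evolution, and probe readout.
We prove that probes on the surface determine every such Hamiltonian up to rotations of the individual hidden spins, which are unobservable.
This holds for finite samples of any shape, and for infinite half-spaces whose normal is not a lattice axis.
No conservation law, translation invariance, or further genericity is assumed.
The reconstruction is explicit, and rests on an exact shortest-path formula for the first nonzero Taylor coefficients of the correlations between two probes.
It is also efficient.
For a box of $N$ spins with probes on a grid of walls of spacing $\ell$, bounded coefficients, and uniformly invertible exchange, all coefficients are learned to precision $\varepsilon$ from
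$\varepsilon^{-2}(\ell+\log(1/\varepsilon))^{O(\ell)}\log N$ shots.
Logarithmically many shots therefore suffice with an arbitrarily small fixed fraction of accessible spins.
At bounded evolution time per shot, and without quantum memory between shots, $\varepsilon^{-2}(c\ell)^{\ell}$ shots are necessary even with arbitrary control of the probes.
Under the same time bound, a single freely evolving probe needs exponentially many shots in $N$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Most of the spins in a piece of quantum matter are out of reach.
An experiment may address the spins on a surface or in a few implanted layers, while the rest can be neither polarized, pulsed, nor read out.
The Hamiltonian of the interior must then be inferred from its effect on the accessible spins.
The classical counterpart is the problem of Calder\'on, in which the conductivity of a body is inferred from boundary measurements~\cite{calderon}.

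Matsuura, Kawamura, Salfi, and Iso recently studied a minimal version of this access model~\cite{qkl}.
The hidden system is at infinite temperature, and the experimenter only prepares a probe, waits, and measures it.
Their Quantum Krylov Learning converts the probe autocorrelation into a spectral measure and a Jacobi matrix.
They point out that the couplings themselves require a model, and they list multi-site probes as an open direction.
A subsequent work fits a model to the autocorrelations, with a Jacobian rank condition that gives local identifiability~\cite{qni}.
This leaves open whether such data can determine a large interacting Hamiltonian globally and at a reasonable cost.

Earlier positive results use additional structure or additional control.
The closest is the gateway theorem of Burgarth and Maruyama~\cite{gateway}, which extends the chain result of Ref.~\cite{bmn} to networks.
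It requires a conserved magnetization and a polarized initial state, and these reduce the dynamics to that of one particle.
Time-trace methods need no initialization of the hidden spins, but their identifiability results concern particular models~\cite{difranco,zhang,sone}.
Quantum probe tomography learns generic translation- and rotation-invariant Hamiltonians from one site, using Gibbs states at tunable temperature~\cite{qpt}.
Liu et al.\ learn inhomogeneous two-body Hamiltonians through one measured qubit, using fast control of the unmeasured ones~\cite{liu}.
The short-time protocols of Refs.~\cite{haah,franca,gong} need no control during the evolution, but they observe every spin.

Here we learn an inhomogeneous interacting Hamiltonian with no operation at all on the hidden spins.
The idea is to use the signal \emph{transmitted} between two probes.
For probes at distance $m$, the infinite-temperature correlation starts at order $t^{2m}$.
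We show that its leading coefficient is a sum over shortest paths of products of $3\times3$ matrices, namely the cofactor matrices of the exchange couplings (Theorem~\ref{thm:arrival}).
Two companion formulas contain the local fields and the exchange matrices themselves.
The many-body inverse problem thus contains an exactly solvable network problem.

The central result is Theorem~\ref{thm:unique}.
For nearest-neighbor spins $1/2$ with invertible exchange on any finite subset of $\Z^d$, $d\ge2$, the surface data determine the Hamiltonian up to rotations of the hidden spins.
The same is true for a half-space whose normal is not a lattice axis, so that one surface layer determines an infinite crystal.

Theorem~\ref{thm:sample} is the finite-shot version, for bounded coefficients and uniformly invertible exchange.
With probes on a grid of walls of fixed spacing $\ell$, the number of shots grows only logarithmically with the system size.
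Theorem~\ref{thm:lower} shows that the dependence on $\ell$ is optimal up to the constant in the exponent, among protocols with bounded time per shot and classical memory between shots.
Proposition~\ref{prop:single} shows that one freely evolving probe is far less efficient under the same time bound.

Several tools are borrowed.
Peeling a grid from a corner goes back to work on resistor networks~\cite{curtis}.
Recovering edge weights from sums over directed paths is standard in the theory of total positivity~\cite{fomin,postnikov}.
Shortest paths also govern the correlators of noisy classical networks~\cite{tyloo}.
Our estimation of derivatives from randomized product experiments follows Ref.~\cite{franca}, and Proposition~\ref{prop:single} is modeled on Mandache's instability argument~\cite{mandache}.
To our knowledge, the path formulas for interacting spins and the resulting identifiability and learning theorems are new.

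Section~\ref{sec:setup} fixes the model and the observables.
Section~\ref{sec:arrival} states the path formulas, and Sec.~\ref{sec:reconstruction} inverts them.
Section~\ref{sec:finite} gives the protocol and the bounds on its cost.
Section~\ref{sec:discussion} discusses related methods and limitations, and Sec.~\ref{sec:conclusion} concludes.
Complete proofs are in the appendices.

\section{Setup and Observables}
\label{sec:setup}

Let $\Lambda$ be a known graph of bounded degree with a spin $1/2$ at each site.
Write $\sigma_v=(X_v,Y_v,Z_v)^\T$.
The unknown Hamiltonian is
\begin{equation}
H=\frac12\sum_{v}h_v\cdot\sigma_v+\frac12\sum_{\{u,v\}}\sigma_u^\T J_{uv}\,\sigma_v,
\qquad J_{vu}=J_{uv}^\T,
\label{eq:H}
\end{equation}
where the second sum runs over bonds.
The fields $h_v\in\R^3$ and exchange matrices $J_{uv}\in\R^{3\times3}$ are uniformly bounded and may vary freely in space.
We write $O(t)=e^{iHt}Oe^{-iHt}$, and $\av{O}$ for the normalized trace.
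For infinite $\Lambda$, both are understood in the thermodynamic limit.
Vector norms are Euclidean, and matrix norms are operator norms.

A known set of sites consists of \emph{probes}, and the other sites are \emph{hidden}.
At the start of each shot the hidden spins are maximally mixed.
For probes $a,b$ we use the real $3\times3$ matrices
\begin{align}
C_{ab}^{\alpha\beta}(t)&=\av{\sigma_a^\alpha(t)\,\sigma_b^\beta},\label{eq:C}\\
S_{ab}^{\gamma\beta}(t)&=\frac12\sum_{\alpha,\alpha'}\epsilon_{\gamma\alpha'\alpha}\,
\av{\sigma_a^\alpha(t)\,\sigma_a^{\alpha'}\sigma_b^\beta}\qquad(a\ne b).\label{eq:S}
\end{align}
The first is measured by polarizing $b$ and later reading $a$.
The second is measured by polarizing both probes and later reading $a$ (Sec.~\ref{sec:protocol}).

Conjugating $H$ by single-spin unitaries on hidden sites changes no probe experiment.
On the coefficients it acts as
\begin{equation}
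h_v\mapsto R_vh_v,\qquad J_{uv}\mapsto R_uJ_{uv}R_v^\T,
\qquad R_v\in SO(3),\quad R_v=I\text{ on probes}.
\label{eq:gauge}
\end{equation}
We call Hamiltonians related in this way \emph{gauge equivalent}.
The gauge class is the most that can be learned.

Some nondegeneracy is also needed.
If every term of $H$ is a product of $Z$ operators, the bonds between hidden sites are invisible.
Our condition is that the exchange matrices be invertible.
It covers Heisenberg, XXZ, and XYZ exchange with nonzero couplings, as well as the dipolar form $I-3nn^\T$ with $|n|=1$.

\section{Shortest Paths and the First-Arrival Formula}
\label{sec:arrival}

To each site and each oriented bond we attach the matrices
\begin{equation}
\Omega_v:\ y\mapsto h_v\times y,\qquad K_{uv}=\cof J_{uv}.
\end{equation}
Here $\cof J$ is the matrix of cofactors, equal to $(\det J)J^{-\T}$ when $J$ is invertible.
Note that $K_{vu}=K_{uv}^\T$ and $\det K_{uv}=(\det J_{uv})^2$, and that $K_{uv}$ transforms like $J_{uv}$ under Eq.~\eqref{eq:gauge}.

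Let $a,b$ be at graph distance $m\ge1$.
For a shortest path $\pi=(v_0,\dots,v_m)$ from $a$ to $b$, let $J_j$ and $K_j$ be the matrices of the bond $(v_{j-1},v_j)$.
Summing over all such paths, define
\begin{align}
M_{ab}&=\sum_\pi K_1\cdots K_m,\label{eq:M}\\
F_{ab}&=\sum_\pi\sum_{j=0}^{m}K_1\cdots K_j\,\Omega_{v_j}\,K_{j+1}\cdots K_m,\label{eq:F}\\
G_{ab}&=\sum_\pi\sum_{j=1}^{m}c_{m,j}\,K_1\cdots K_{j-1}\,J_j\,K_{j+1}\cdots K_m,\label{eq:G}
\end{align}
with the signed multinomial coefficients
\begin{equation}
c_{m,j}=(-1)^{j-1}\frac{(2m-j-1)!}{(j-1)!\,(m-j)!^2}.
\label{eq:c}
\end{equation}
We also set $M_{aa}=I$ and $F_{aa}=\Omega_a$.

\begin{theorem}[First-arrival formula]
\label{thm:arrival}
For every Hamiltonian of the form~\eqref{eq:H} and all sites $a,b$ at distance $m\ge1$,
\begin{align}
C_{ab}(t)&=\frac{t^{2m}}{m!^2}\Bigl(M_{ab}+\frac{t}{m+1}\,F_{ab}\Bigr)+O(t^{2m+2}),\label{eq:arrC}\\
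S_{ab}(t)&=\frac{t^{2m-1}}{(2m-1)!}\,G_{ab}+O(t^{2m}).\label{eq:arrS}
\end{align}
Equation~\eqref{eq:arrC} also holds for $a=b$, with $m=0$.
\end{theorem}

The proof is given in Appendix~\ref{app:arrival}.
A commutator with an exchange term either adds one site to the support of a Pauli string or removes one.
Moving a single spin operator across a bond therefore uses that bond twice.
Rotational covariance forces the two factors of $J$ to combine into $\cof J$.
The remaining constants are universal, and they can be read off from a free-fermion chain.

As an example, take three spins in a row with $J_{01}=xI$ and $J_{12}=yI$.
Then $M_{02}=x^2y^2I$, $G_{02}=(2xy^2-x^2y)I$, and $G_{20}=(2x^2y-xy^2)I$.
If $xy\neq0$, the two end spins determine both couplings, including their signs.
The general reconstruction repeats this step at every hidden site.

\section{Reconstruction of the Hamiltonian from Surface Data}
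\label{sec:reconstruction}

From now on $\Lambda\subseteq\Z^d$ with $d\ge2$, and the bonds join nearest neighbors.
Let $e_1,\dots,e_d$ be the unit vectors.
Write $w\prec v$ if $w=v-ie_1-je_2$ with $i,j\ge0$ not both zero.

\begin{theorem}[Surface data determine the Hamiltonian]
\label{thm:unique}
Suppose that
\begin{itemize}
\item[(a)] for each $v\in\Lambda$, only finitely many $w\in\Lambda$ satisfy $w\prec v$,
\item[(b)] each $v\in\Lambda$ with $v-e_1\notin\Lambda$ or $v-e_2\notin\Lambda$ is a probe,
\item[(c)] the exchange matrices of $H$ on bonds parallel to $e_1$ or $e_2$ are invertible.
\end{itemize}
Let $H'$ be any Hamiltonian of the form~\eqref{eq:H} on $\Lambda$.
Then $H$ and $H'$ have the same probe correlations~\eqref{eq:C} and~\eqref{eq:S} near $t=0$ if and only if they are gauge equivalent.
In a suitable gauge, each coefficient of $H$ is computed explicitly from finitely many of the probe matrices $M_{ab}$, $F_{ab}$, and $G_{ab}$.
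\end{theorem}

Call a site a surface site if one of its neighbors in $\Z^d$ is missing from $\Lambda$.
Condition (b) holds whenever the surface sites are probes.
Condition (a) holds for every finite sample.
It also holds for the half-space $\{x:n\cdot x\ge0\}$ if $n_1,n_2>0$.
After relabeling and reflecting the axes, this covers every normal $n$ that is not parallel to an axis.

\paragraph{Sketch of the proof.}
From a hidden site $v$, walk in the directions $-e_1$ and $-e_2$ until probes $a$ and $b$ are reached.
Exactly one shortest path from $a$ to $b$ visits $v$, and every other site on a shortest path precedes $v$.
By induction, everything is known except the field at $v$ and the two bonds of that path at $v$.
The matrices $M_{ab}$, $G_{ab}$, and $G_{ba}$ determine these bonds up to one rotation at $v$.
The matrix $F_{ab}$ then gives the field.
Appendix~\ref{app:unique} contains the full argument, including the remaining bonds.

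\begin{remark}[Local noise]
\label{rem:noise}
Suppose that each spin is also subject to an unknown, time-independent, unital single-spin Lindbladian of bounded strength.
Like a field, such a term preserves the support of a Pauli string.
By Step~(i) of Appendix~\ref{app:arrival}, it does not affect the leading coefficients $M_{ab}$ and $G_{ab}$.
The exchange matrices are computed from these alone, so they remain identifiable up to gauge.
\end{remark}

\section{Experimental Protocol and Sample Complexity}
\label{sec:finite}

Fix an integer $\ell\ge2$.
Let $\Lambda=\prod_{i=1}^d\{0,\dots,L_i\}$, where each $L_i$ is a positive multiple of $\ell$, and put $N=|\Lambda|$.
The probes are the sites with at least one coordinate in $\ell\Z$.
They form a grid of walls and make up a fraction at most $2d/\ell$ of the spins.
If all $L_i=\ell$, they are just the surface of a cube.
We assume, for a known $\kappa\in(0,1]$, that
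\begin{equation}
|h_v|\le1,\qquad\text{all singular values of every }J_{uv}\text{ lie in }[\kappa,1].
\label{eq:class}
\end{equation}
An estimate has \emph{precision $\varepsilon$} if there is one gauge copy of $H$ for which
$|\hat h_v-h_v|\le\varepsilon$ and $\|\hat J_{uv}-J_{uv}\|\le\varepsilon$ on all sites and bonds.

\subsection{Measuring the correlations}
\label{sec:protocol}

In each shot, every probe $u$ is prepared in an eigenstate of a uniformly random Pauli operator, with a uniformly random sign $s_u$.
After free evolution for a time $t$, every probe is measured along a uniformly random Pauli axis, with outcome $o_u=\pm1$.
All choices are independent.

Let $Q$ be a Pauli string on a set $B$ of at most two probes.
Condition on the event that the preparation axes on $B$ match $Q$ and that probe $a$ is measured along $\alpha$.
Averaging over the signs shows that $o_a\prod_{u\in B}s_u$ has conditional mean $\av{\sigma_a^\alpha(t)Q}$.
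Multiplying by $3^{1+|B|}$ and by the indicator of the event gives an unbiased estimator of modulus at most $27$.
The same shots therefore estimate all correlations~\eqref{eq:C} and~\eqref{eq:S} in parallel.

\subsection{Reconstruction from finitely many shots}

\begin{theorem}[End-to-end sample complexity]
\label{thm:sample}
Consider the wall geometry above in dimension $d\ge2$, and assume Eq.~\eqref{eq:class}.
Let $\varepsilon,\eta\in(0,1/3]$.
There is an explicit estimator that attains precision $\varepsilon$ with probability at least $1-\eta$ from
\begin{equation}
N_{\rm tot}\le\frac{\bigl(\ell+\log(1/\varepsilon)\bigr)^{C\ell}}{\varepsilon^2}\,\log\frac N\eta
\label{eq:upper}
\end{equation}
shots of this protocol, where $C$ depends only on $d$ and $\kappa$.
The shots are nonadaptive, and each lasts at most $t_0=1/(6+36d)$.
The number of arithmetic operations is at most $N$ times a bound of the form~\eqref{eq:upper}.
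\end{theorem}

A direct error analysis of the recursion in Theorem~\ref{thm:unique} loses a factor $e^{O(\ell)}$ at each of $O(\ell)$ layers.
Appendix~\ref{app:sample} avoids this loss.
A block-triangular factorization isolates the path through $v$ in a single matrix inversion, and the total amplification of errors is only $e^{O(\ell)}$.

\subsection{Optimality and the need for many probes}

The next bound allows much stronger experiments.
In a \emph{controlled shot}, the probes and any ancillas start in an arbitrary state, and the hidden spins start maximally mixed.
Evolution under $H$ is interleaved with arbitrary operations on the probes and ancillas, which are finally measured.
Each shot may depend on the outcomes of earlier ones, but no quantum memory is kept between shots.

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $\varepsilon\in(0,1/3]$.
In the wall geometry, suppose that a protocol attains precision $\varepsilon$ with probability at least $2/3$ for every Hamiltonian satisfying Eq.~\eqref{eq:class}, using $N_{\rm tot}$ controlled shots of duration at most $T$.
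Then $N_{\rm tot}\ge\varepsilon^{-2}(c\ell)^{\ell}$, where $c>0$ depends only on $d$ and $T$.
\end{theorem}

Fix $\varepsilon$ and $T\ge t_0$.
The two theorems show that polynomially many shots in $N$ suffice exactly when $\ell=O(\log N/\log\log N)$.
In particular, efficient learning is possible with a fraction of probes that tends to zero.

For a cube of side $L$ with surface probes, the cost at fixed precision is $\exp\Theta(L\log L)$.
With the single probe of Ref.~\cite{qkl}, the volume appears in the exponent instead.

\begin{proposition}[One freely evolving probe]
\label{prop:single}
Let $\Lambda$ be a box of $N\ge2$ sites with a single probe, and allow only preparation, free evolution for a time at most $T$, and readout.
Attaining precision $1/8$ with probability $2/3$ for all zero-field Heisenberg Hamiltonians with couplings in $[1/2,1]$ requires at least $c\,e^{cN}$ shots, where $c>0$ depends only on $d$ and $T$.
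\end{proposition}

Both lower bounds are proved in Appendix~\ref{app:lower}.

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with related methods}

Table~\ref{tab:comparison} lists what each method asks of the spins that are not measured.
We ask only for the infinite-temperature state used in Ref.~\cite{qkl}.
In exchange, we need many probes and a known lattice.
At fixed wall spacing, the dependence of Eq.~\eqref{eq:upper} on $N$ and $\varepsilon$ agrees, up to powers of $\log(1/\varepsilon)$, with that of short-time learning with access to every spin~\cite{haah,franca}.
The protocol of Ref.~\cite{liu} reaches Heisenberg scaling with one readout qubit, so neither result contains the other.

\begin{table}[ht]
\centering\small
\caption{Hamiltonian learning with unmeasured spins.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{33mm}>{\raggedright\arraybackslash}p{34mm}>{\raggedright\arraybackslash}p{23mm}>{\raggedright\arraybackslash}p{58mm}@{}}
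\toprule
Method & Unmeasured spins & Readout & Learned object\\
\midrule
Gateway~\cite{gateway} & Polarized & Gateway set & XXZ network with conserved magnetization\\
Probe tomography~\cite{qpt} & Gibbs state at tunable temperature & One site & Generic translation- and rotation-invariant couplings\\
Local probe~\cite{liu} & Fast control & One site & Two-body couplings with a connected reference backbone\\
Krylov learning~\cite{qkl} & Infinite temperature & One site & Probe spectral measure, with no model\\
This work & Infinite temperature & Surface or walls & All fields and nearest-neighbor couplings, with invertible exchange, up to gauge\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Scope of the reconstruction}

The results concern spins $1/2$ with strictly nearest-neighbor interactions.
A coupling of longer range creates shorter paths and changes the order at which a signal arrives.
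Singular exchange matrices, such as those of the XY and Ising models, are not covered on the bonds where invertibility is assumed.
Dimension one is also excluded, since the method needs a path that turns a corner at each hidden site.
Finally, the cost grows quickly with the distance to the nearest probe.
Theorem~\ref{thm:lower} shows that this cannot be avoided at bounded evolution time.

\subsection{Open directions}

Three questions remain.
The first is the half-space bounded by a coordinate plane, where shortest paths between probes never enter the bulk.
The second is whether evolution times that grow with $\ell$ can make the cost polynomial in $\ell$ without control of the hidden spins.
The third is finite temperature, where state-dependent terms can appear before order $t^{2m}$.

\section{Conclusion}
\label{sec:conclusion}

The first signal transmitted between two spins at infinite temperature is an explicit sum over shortest paths.
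For nearest-neighbor spins $1/2$ with invertible exchange on a finite subset of $\Z^d$, $d\ge2$, the signals between surface spins determine the whole Hamiltonian up to gauge.
With a grid of probe walls of fixed spacing and uniform bounds on the couplings, logarithmically many shots in the system size are enough.
The hidden spins are never prepared, driven, or measured.

\appendix

\section{Proof of Theorem~\ref{thm:arrival}}
\label{app:arrival}

Let $\D=i[H,\cdot\,]$, so that the $n$-th derivative of $O(t)$ at zero is $\D^nO$.
A term $\tfrac12\lambda P$ of $H$, with $P$ a Pauli string, sends a Pauli string $Q$ to $i\lambda PQ$ if $P$ and $Q$ anticommute, and to zero otherwise.
Thus $\D^n\sigma_a^\alpha$ is a finite sum over \emph{histories}.
These are sequences of $n$ terms, each of which anticommutes with the current string.

\paragraph{Step (i), the shortest histories.}
Call a site occupied if it is in the support of the current string.
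A field step acts at an occupied site and preserves the support.
In a bond step, the two strings anticommute at exactly one end of the bond.
That end is occupied both before and after the step.
At the other end, $Q$ is either the identity or equal to the factor of $P$.
The step therefore \emph{creates} or \emph{removes} that site.

In particular, only the field contributes to $C_{aa}'(0)$.
It acts as $\sigma_a\mapsto\Omega_a\sigma_a$, which proves the case $m=0$.

Now let $m\ge1$.
A history contributing to $C_{ab}$ takes the support from $\{a\}$ to $\{b\}$.
The sites that are ever occupied form a connected set containing $a$ and $b$, so there are at least $m+1$ of them.
There are therefore at least $m$ creations, and equally many removals.
Hence $C_{ab}=O(t^{2m})$.
At orders $2m$ and $2m+1$ there are exactly $2m$ bond steps, with zero and one field step respectively.

In these histories the visited sites form a shortest path $(v_0,\dots,v_m)$, and such a path has no chords.
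Each of $v_1,\dots,v_m$ is created once, and each of $v_0,\dots,v_{m-1}$ is removed once.
The first creation in $\{v_j,\dots,v_m\}$ must use bond $j$.
So must the last removal in $\{v_0,\dots,v_{j-1}\}$.
Every bond of the path is thus used exactly twice.

A history contributing to $S_{ab}$ ends with support $\{a,b\}$.
It has at least $m$ creations and one removal fewer, so $S_{ab}=O(t^{2m-1})$.
At order $2m-1$ the visited sites again form a shortest path, and $v_i$ is created once, through bond $i$.
Each interior site is removed once.
If $v_i$ is removed through bond $i+1$, then $v_{i+1}$ outlives $v_i$ and cannot be removed through that bond.
Hence there is a $j$ such that $v_1,\dots,v_{j-1}$ are removed through bonds $1,\dots,j-1$, and $v_j,\dots,v_{m-1}$ through bonds $j+1,\dots,m$.
Bond $j$ is used once and every other bond twice.

All three coefficients are therefore sums over shortest paths.
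The contribution of each path equals the corresponding coefficient for that path taken as an isolated chain.
It remains to treat a chain with sites $0,\dots,m$.

\paragraph{Step (ii), the tensor structure.}
Rotate each spin of the chain independently, as in Eq.~\eqref{eq:gauge} but including the two ends.
Then $C_{0m}\mapsto R_0C_{0m}R_m^\T$, and likewise for $S_{0m}$.
Each part that is homogeneous in the separate $J_j$ and $h_j$ has the same covariance.
Contracted with one vector at each end, such a part is an $SO(3)^{m+1}$-invariant linear functional on a tensor product.
A bond of degree two contributes the factor
\begin{equation}
\mathrm{Sym}^2(\R^3\otimes\R^3)=
\bigl(\wedge^2\R^3\otimes\wedge^2\R^3\bigr)\oplus
\bigl(\mathrm{Sym}^2\R^3\otimes\mathrm{Sym}^2\R^3\bigr).
\label{eq:split}
\end{equation}
The first summand has angular momentum $1$ at both ends, and the component of $J\otimes J$ in it is $\cof J$.
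The second has only angular momenta $0$ and $2$.

By Schur's lemma, two irreducible representations at a site have an invariant pairing only if they are equal, and the pairing is then unique up to scale.
The vector at site $0$ has angular momentum $1$.
It selects the first summand on bond $1$, which selects the first summand on bond $2$, and so on.
The same argument runs inward from site $m$.
The two arguments meet at the field or at the bond of degree one, if there is one.
Such a bond already has angular momentum $1$ at both ends.
At a field, three vectors meet, and their only invariant is the triple product.

Each term therefore has the form shown in Eqs.~\eqref{eq:M}--\eqref{eq:G}, up to a constant that depends only on $m$ and $j$.

\paragraph{Step (iii), the constant in $M$.}
Take zero fields and $J_j=\mathrm{diag}(1,1,0)$, so that $K_j=\mathrm{diag}(0,0,1)$.
The Jordan--Wigner operators $\psi_k=Z_0\cdots Z_{k-1}(X_k+iY_k)$ satisfy
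\[
\D\psi_k=-i(\psi_{k-1}+\psi_{k+1}),\qquad \psi_k^\dagger\psi_k=2-2Z_k,
\]
with $\psi_{-1}=\psi_{m+1}=0$.
Thus $\psi_k(t)=\sum_lU_{kl}(t)\psi_l$, where $U(t)$ is the exponential of $-it$ times the adjacency matrix of the chain.
Since $\av{\psi_k^\dagger\psi_lZ_m}=-2\delta_{km}\delta_{lm}$,
\begin{equation}
\av{Z_0(t)Z_m}=|U_{0m}(t)|^2,\qquad U_{0m}(t)=\frac{(-it)^m}{m!}+O(t^{m+2}).
\label{eq:xx}
\end{equation}
This gives the factor $t^{2m}/m!^2$.

\paragraph{Step (iv), the constants in $G$.}
In the same chain, replace $J_j$ by $\mathrm{diag}(0,0,\lambda)$.
At $\lambda=0$ the chain splits into two pieces, with propagators $U^{\rm L}$ and $U^{\rm R}$.
The new bond sends $\psi_{j-1}$ to $i\lambda\psi_{j-1}Z_j$ and annihilates $\psi_k$ for $k<j-1$.
Duhamel's formula, Eq.~\eqref{eq:xx}, and $\av{\psi_k\psi_0^\dagger}=2\delta_{k0}$ give
\[
\av{\psi_0(t)\psi_0^\dagger Z_m}
=2i\lambda\int_0^tU^{\rm L}_{0,j-1}(s)\,U^{\rm L}_{j-1,0}(t-s)\,|U^{\rm R}_{jm}(t-s)|^2\,ds+O(\lambda^2).
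\]
The imaginary part of the left side is $2S^{zz}_{0m}(t)$.
Put $p=j-1$ and $q=m-j$.
The leading term of $S^{zz}_{0m}$ that is linear in $\lambda$ is
\[
\lambda(-1)^p\int_0^t\frac{s^p(t-s)^{p+2q}}{p!^2\,q!^2}\,ds
=\lambda(-1)^p\,\frac{(p+2q)!}{p!\,q!^2}\,\frac{t^{2m-1}}{(2m-1)!}.
\]
This is Eq.~\eqref{eq:c}.

\paragraph{Step (v), the constants in $F$.}
First take a chain without fields in which bond $j$ depends on time, $J_j(s)=J_j+s\dot J_j$.
Evolve operators by $dO/ds=\D(s)O$.
Step~(i) applies to the Dyson series, and the term of order $t^{2m+1}$ is bilinear in $J_j$ and $\dot J_j$.
The space $(\R^3\otimes\R^3)^{\otimes2}$ has exactly one summand with angular momentum $1$ at both ends of the bond.
The component of $J_j\otimes\dot J_j$ in it is proportional to $\dot K_j=\frac{d}{ds}\cof J_j(s)|_{s=0}$.
By Step~(ii), applied from both ends, this term equals
\begin{equation}
g_j\,\frac{t^{2m+1}}{m!^2}\,K_1\cdots\dot K_j\cdots K_m
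\label{eq:drift}
\end{equation}
for a constant $g_j$.

To find it, use the chain of Step~(iii) with $\dot J_j=\lambda J_j$, so that $\dot K_j=2\lambda K_j$.
Up to $O(t^{m+2})$,
\[
U_{0m}(t)=(-i)^m\int_{0<s_1<\dots<s_m<t}(1+\lambda s_j)\,d^ms
=\frac{(-it)^m}{m!}\Bigl(1+\frac{\lambda jt}{m+1}\Bigr).
\]
Taking the squared modulus gives $g_j=j/(m+1)$.

Now take a static chain with a field only at site $j$.
Let $\D_h$ be the field part of $\D$, and let $\Omega$ be the matrix of the field.
The operator $e^{-s\D_h}O(s)$ evolves without a field, with the bonds $J_je^{-s\Omega}$ and $e^{s\Omega}J_{j+1}$.
Hence $\dot K_j=-K_j\Omega$ and $\dot K_{j+1}=\Omega K_{j+1}$.
By Eq.~\eqref{eq:drift}, $\Omega$ is inserted at site $j$ with the coefficient $g_{j+1}-g_j$ when $0<j<m$.
For $j=0$ the coefficient is $g_1$.
For $j=m$, undoing the rotation multiplies $C_{0m}$ on the right by $e^{t\Omega}$, and the coefficient is $1-g_m$.
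All of these equal $1/(m+1)$. \qed

\section{Proof of Theorem~\ref{thm:unique}}
\label{app:unique}

Gauge equivalent Hamiltonians have the same probe correlations.
Conversely, suppose that $H$ and $H'$ have the same correlations.
By Theorem~\ref{thm:arrival}, they have the same $M_{ab}$, $F_{ab}$, and $G_{ab}$ for probes $a,b$ joined by a path.
In particular, their fields on the probes agree.
We rotate the hidden spins of $H'$ until all coefficients agree, and we call a quantity \emph{known} once it agrees for the two Hamiltonians.

The \emph{incoming bonds} of $v$ are $(v-e_1,v)$ and $(v-e_2,v)$, when present.
Let $n(v)$ be the number of $w\in\Lambda$ with $w\prec v$.
It is finite by (a), and $w\prec v$ implies $n(w)<n(v)$.
Steps (i) and (ii) treat the field and incoming bonds of $v$ by induction on $n(v)$.
A rotation at $v$ does not change the field or incoming bonds of any other site $w$ with $n(w)\le n(v)$.

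By (a) and (b), a walk from any site in direction $-e_1$ or $-e_2$ meets a probe before it leaves $\Lambda$.

\paragraph{Step (i), a hidden site.}
Let $a=v-pe_1$ and $b=v-qe_2$ be the first probes on these two walks.
Then $p,q\ge1$, and the distance from $a$ to $b$ is $m=p+q$.
Every shortest path consists of $p$ steps $+e_1$ and $q$ steps $-e_2$.
Exactly one of them visits $v$, and all other sites on these paths precede $v$.

Label the bonds along the path through $v$.
The products $A=K_1\cdots K_{p-1}$ and $B=K_{p+2}\cdots K_m$ are known and, by (c), invertible.
Subtracting the other paths from $M_{ab}$ gives $AK_pK_{p+1}B$.
Thus
\[
W_0=K_pK_{p+1}
\]
is known.
Consequently every term of $G_{ab}$ or $G_{ba}$ is known, except those whose factor $J$ lies on one of the two bonds at $v$.
Put
\[
W_1=J_pK_{p+1},\qquad W_2=K_pJ_{p+1}.
\]
Reversing a path replaces the position $j$ by $m+1-j$.
The remaining parts of $G_{ab}$ and $G_{ba}^\T$ are therefore
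\begin{equation}
A\,(c_{m,p}W_1+c_{m,p+1}W_2)\,B,\qquad
A\,(c_{m,q+1}W_1+c_{m,q}W_2)\,B.
\label{eq:twobytwo}
\end{equation}
By Eq.~\eqref{eq:c},
\[
\frac{c_{m,p+1}\,c_{m,q+1}}{c_{m,p}\,c_{m,q}}
=\frac{pq}{(p+2q-1)(2p+q-1)}\le\frac14 .
\]
The linear system~\eqref{eq:twobytwo} is thus nonsingular, and $W_1$ and $W_2$ are known.

Since $W_0$ is invertible, the two bonds are invertible for $H'$ as well.
For both Hamiltonians,
\[
W_1W_0^{-1}=J_pK_p^{-1}=\frac{J_pJ_p^\T}{\det J_p},\qquad
\det(W_1W_0^{-1})=\frac1{\det J_p}.
\]
Hence $\det J_p$ and $J_pJ_p^\T$ are known.
It follows that $J_p'=J_pR$ with $R\in SO(3)$, and a rotation at $v$ makes $J_p'=J_p$.
An explicit choice of gauge is $J_p=\operatorname{sgn}(\det J_p)\,(J_pJ_p^\T)^{1/2}$.

Now $J_{p+1}=K_p^{-1}W_2$ is known.
The only unknown term of $F_{ab}$ is $AK_p\Omega_vK_{p+1}B$, so $h_v$ is known too.

\paragraph{Step (ii), an incoming bond of a probe.}
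We use the following observation.
Suppose that all bonds on shortest paths between two probes are known, except one.
Suppose also that this bond lies on exactly one of the paths, and that the other bonds of that path are invertible.
Then $M_{ab}$ determines its cofactor matrix.
After that, $G_{ab}$ determines its exchange matrix, because $c_{m,j}\ne0$.

Let $v$ be a probe with $v-e_i\in\Lambda$, where $i\in\{1,2\}$.
Let $a$ be the first probe among $v-e_i,v-2e_i,\dots$.
The only shortest path from $a$ to $v$ is straight, and all its bonds except the last are known.
The observation applies, and the induction is complete.

\paragraph{Step (iii), the other directions.}
All fields and all bonds parallel to $e_1$ or $e_2$ are now known.
Consider a bond $(v,v+e_k)$ with $k\ge3$, and use induction on $n(v)$ again.
Let $a=v-pe_1$ and $b=v+e_k-qe_2$ be probes, with $p,q\ge0$ minimal.
Every shortest path from $a$ to $b$ has exactly one step $(w,w+e_k)$, and either $w\prec v$ or $w=v$.
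Only one path has $w=v$.
The observation of Step~(ii) determines the bond.

Each step is an explicit computation and, by (a), rests on finitely many earlier steps. \qed

\section{Proof of Theorem~\ref{thm:sample}}
\label{app:sample}

Here $C$ denotes constants that depend only on $d$ and $\kappa$.
By Eq.~\eqref{eq:class}, $\|K_{uv}\|\le1$ and $\|K_{uv}^{-1}\|\le\kappa^{-2}$.

Fields on probes and bonds between two probes are read directly from $F_{aa}$ and $G_{ab}$.
Every other term lies in a planar cell, parallel to $e_1$ and to some $e_k$, whose boundary consists of probes and whose interior is hidden.
Shortest paths between sites of a cell stay in that cell.
We fix one cell and identify it with $\{0,\dots,\ell\}^2$, with $e_1$ pointing to the right.

For an interior site $v$ and a direction $\mu\in\{\lf,\rt,\dn,\up\}$, the \emph{arm} $\mu$ is the segment from $v$ to the first probe $a$ in that direction.
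Put
\[
A_\mu(v)=M_{av},\qquad \Pi_{\mu\nu}=A_\mu A_\nu^\T\quad(\mu\ne\nu).
\]
Thus $\Pi_{\mu\nu}$ is the product of cofactor matrices along the path formed by two arms.
Let $\dot\Pi_{\mu\nu}$ be the contribution of the same path to Eq.~\eqref{eq:F}.

\subsection{Isolating one path}

Let $v=(x,y)$ and $n=\min(x,y)$.
For $0\le i,j\le n$ put $a_i=(0,y-i)$ and $b_j=(x-j,0)$.
Form the block matrices $\mathbf M=(M_{a_ib_j})$ and $\mathbf F=(F_{a_ib_j})$, which consist of probe data.

\begin{lemma}[Corner formula]
\label{lem:corner}
The matrix $\mathbf M$ is invertible, and $\|\mathbf M^{-1}\|\le e^{C\ell}$.
With $\Pi=\Pi_{\lf\dn}$,
\begin{equation}
\Pi=\bigl[(\mathbf M^{-1})_{00}\bigr]^{-1},\qquad
\dot\Pi=\Pi\,(\mathbf M^{-1}\mathbf F\mathbf M^{-1})_{00}\,\Pi.
\label{eq:corner}
\end{equation}
\end{lemma}

\begin{proof}
Shortest paths from $a_i$ to $b_j$ move only right and down.
Each step raises the difference of the two coordinates by one.
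Every such path therefore visits exactly one of the sites $w_h=(x-h,y-h)$, and $\max(i,j)\le h\le n$.
Hence $\mathbf M=\mathbf A\mathbf B$, where $\mathbf A_{ih}=M_{a_iw_h}$ for $h\ge i$, $\mathbf B_{hj}=M_{w_hb_j}$ for $h\ge j$, and the other blocks vanish.

The matrix $\mathbf A$ is block upper triangular, and $\mathbf B$ is block lower triangular.
Their diagonal blocks are products along straight segments, so they are invertible.
Thus $(\mathbf M^{-1})_{00}=\mathbf B_{00}^{-1}\mathbf A_{00}^{-1}=\Pi^{-1}$.
The factorization remains valid if a factor $I+\lambda\Omega_w$ is inserted at every site $w$ of every path.
Differentiating at $\lambda=0$ gives the second formula.

To bound $\mathbf A^{-1}$, take row vectors $\xi_0,\dots,\xi_n\in\R^3$.
On the region $0\le i\le n$, $0\le s\le x-i$, define
\[
\varphi(s,i)=\sum_{i'\le i}\xi_{i'}\,M_{a_{i'},(s,y-i)}.
\]
Then $\varphi(x-i,i)=(\xi\mathbf A)_i$.
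Splitting paths according to their last step gives
\[
\varphi(s,i)=\varphi(s-1,i)K+\varphi(s,i-1)K'\quad(s\ge1),\qquad
\varphi(0,i)=\xi_i+\varphi(0,i-1)K'.
\]
Here $K$ and $K'$ belong to the last horizontal and vertical bonds, and the second term is absent for $i=0$.

Suppose that $|(\xi\mathbf A)_i|\le1$ for all $i$.
Let $u_s$ be the maximum of $|\varphi(s,i)|$ over the allowed $i$, so that $u_x\le1$.
Solving the first recurrence for $\varphi(s-1,i)$ gives $u_{s-1}\le\max(1,2\kappa^{-2}u_s)$.
The second recurrence then gives $|\xi_i|\le2(2\kappa^{-2})^{\ell}$.
Hence $\|\mathbf A^{-1}\|\le e^{C\ell}$.
The same argument, with the two coordinates exchanged, applies to $\mathbf B^\T$.
\end{proof}

\subsection{A stable reconstruction}

\begin{lemma}[Stability]
\label{lem:stable}
Suppose that the entries of $M_{ab}$, $F_{ab}$, and $G_{ab}$ are given to within $\delta$ for all probes at distance at most $2\ell$.
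There is a constant $C$ such that, if $\delta\le e^{-C\ell}$, an estimate of precision $e^{C\ell}\delta$ can be computed with $N\,\mathrm{poly}(\ell)$ arithmetic operations and $3\times3$ matrix square roots.
\end{lemma}

\begin{proof}
Call an estimate \emph{accurate} if its error is at most $e^{C\ell}\delta$.
For $\delta$ as small as stated, accuracy survives a fixed number of products of matrices of norm at most $e^{C\ell}$.
It also survives inverses and positive square roots, provided that the inverse has norm at most $e^{C\ell}$.
Estimates of symmetric matrices are symmetrized before a square root is taken.

\emph{Step (i), the cofactor matrices.}
The matrix $A_\lf(v)$ has positive determinant, and a gauge transformation sends it to $A_\lf(v)R_v^\T$.
By the polar decomposition, there is a unique gauge in which $A_\lf(v)$ is positive definite at every hidden site.
This gauge refers only to the direction $-e_1$, so it is the same for all cells through $v$.

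Lemma~\ref{lem:corner} and its mirror images give accurate estimates of $\Pi_{\lf\dn}$, $\Pi_{\rt\dn}$, $\Pi_{\lf\up}$, and $\dot\Pi_{\lf\dn}$.
The matrix $\Pi_{\rt\lf}$ is itself a datum, since the horizontal line through $v$ is the only shortest path between its ends.
Using $\Pi_{\nu\mu}=\Pi_{\mu\nu}^\T$, compute
\[
A_\lf=\bigl(\Pi_{\lf\dn}\,\Pi_{\rt\dn}^{-1}\,\Pi_{\rt\lf}\bigr)^{1/2},\qquad
A_\mu=\Pi_{\mu\lf}\,A_\lf^{-1}\quad(\mu\ne\lf).
\]
Let $u$ be the neighbor of $v$ on arm $\mu$, and set $A_\mu(u)=I$ if $u$ is a probe.
Then $K_{uv}=A_\mu(u)^{-1}A_\mu(v)$.
All cofactor matrices are thus estimated accurately, without recursion.

\emph{Step (ii), the signs.}
Since $J=\pm(\det K)^{1/2}K^{-\T}$, each exchange matrix is estimated accurately up to sign.
The two exact candidates differ by at least $2\kappa$ in norm.

Fix the signs in the order of Steps (i) and (ii) of Appendix~\ref{app:unique}, applied to the cell.
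Suppose that all earlier signs are correct.
At most $e^{C\ell}$ terms must be subtracted from $G_{ab}$ and $G_{ba}$.
Each is a product of at most $2\ell$ accurately estimated matrices of norm at most one, with a coefficient $|c_{m,j}|\le3^{4\ell}$.
The scalar system in Eq.~\eqref{eq:twobytwo} has integer entries and nonzero determinant, so its inverse has norm at most $e^{C\ell}$.
Solving it and dividing by the cofactor matrices gives the new exchange matrices to within $e^{C\ell}\delta$.
For an incoming bond of a probe, one divides by $c_{m,m}$ instead of solving a system.

For small $\delta$ this selects the correct signs.
We retain the signed estimates from Step~(i) and discard the newly computed values.
Errors therefore do not accumulate along this recursion.

\emph{Step (iii), the fields.}
Let $\omega_\mu(v)=\sum_wM_{wv}^{-1}\Omega_wM_{wv}$, where $w$ runs over arm $\mu$ with $v$ omitted.
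Since $\Omega_w^\T=-\Omega_w$,
\begin{align*}
\Omega_v&=A_\lf^{-1}\,\dot\Pi_{\lf\dn}\,A_\dn^{-\T}-\omega_\lf(v)+\omega_\dn(v)^\T,\\
\omega_\mu(v)&=K_{uv}^{-1}\bigl(\omega_\mu(u)+\Omega_u\bigr)K_{uv},\qquad\mu\in\{\lf,\dn\}.
\end{align*}
Here $u$ is the neighbor of $v$ on arm $\mu$, and $\omega_\mu(u)=0$ if $u$ is a probe.
Evaluate these relations in order of increasing $x+y$.
All exact quantities have norm at most $e^{C\ell}$, and conjugation by $K_{uv}$ has norm at most $\kappa^{-2}$.
The largest error $E_r$ at level $x+y=r$ thus satisfies $E_r\le CE_{r-1}+e^{C\ell}\delta$.
There are fewer than $2\ell$ levels, so the fields are estimated accurately.

The path sums in Step~(ii) are evaluated by dynamic programming, and all matrices have size $O(\ell)$.
This gives the operation count.
\end{proof}

\subsection{Estimating the Taylor coefficients}

At most $g=3+18d$ Pauli terms touch a site, and each entry of $h_v$ or $J_{uv}$ has modulus at most one.
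Before the $k$-th step of a history, at most $k$ sites are occupied.
Hence $\|\D^n\sigma_a^\alpha\|\le n!\,g^n$.
Time evolution preserves norms.
For a Pauli string $Q$, the function $f(t)=\av{\sigma_a^\alpha(t)Q}$ therefore satisfies
\begin{equation}
|f^{(n)}(t)|\le n!\,g^n\qquad(t\in\R).
\label{eq:analytic}
\end{equation}
On $[0,t_0]$, with $t_0=1/(2g)$, it is within $2^{-k}$ of its Taylor polynomial of degree $k$.

Suppose that $f$ is estimated to within $\zeta\ge2^{-k}$ at the $k+1$ Chebyshev nodes of $[0,t_0]$, and interpolate these values.
The interpolant and the Taylor polynomial differ by at most $2\zeta$ at the nodes.
By discrete orthogonality, the Chebyshev coefficients of their difference have modulus at most $4\zeta$.
The Chebyshev polynomials satisfy $|T_j^{(n)}(-1)|\le j^{2n}$ for $n\ge1$.
For $1\le n\le k$, the error in $f^{(n)}(0)$ is thus at most
\[
4\zeta\,(k+1)\,(2k^2/t_0)^n .
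\]

By Theorem~\ref{thm:arrival}, the data in Lemma~\ref{lem:stable} are derivatives of $C_{ab}$ and $S_{ab}$ of order at most $4\ell+1$, multiplied by factors at most one.
Choose
\[
\delta=e^{-C\ell}\varepsilon,\qquad
k=\bigl\lceil C'(\ell+\log(1/\varepsilon))^2\bigr\rceil,\qquad
\zeta=\frac{\delta}{4(k+1)(2k^2/t_0)^{4\ell+1}}.
\]
For $C'$ large enough, $k\ge4\ell+1$ and $2^{-k}\le\zeta$.
Lemma~\ref{lem:stable} then yields precision $\varepsilon$.

At most $CN^2(k+1)$ values must be estimated, each by an average of variables of modulus at most $27$.
By Hoeffding's inequality and a union bound, $C\zeta^{-2}\log(Nk/\eta)$ shots per node suffice with probability at least $1-\eta$.
Multiplying by $k+1$ gives Eq.~\eqref{eq:upper}.
Each shot is processed in $N\,\mathrm{poly}(\ell)$ operations.
Computing the square roots to the required accuracy also fits within the stated bound. \qed

\section{Proofs of the Lower Bounds}
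\label{app:lower}

Constants in this appendix depend only on $d$ and $T$.

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the Lieb--Robinson bound in its series form~\cite{lieb,nachtergaele}.
Consider a nearest-neighbor Hamiltonian on a subset of $\Z^d$ with terms of bounded norm.
If $O$ acts on one site, and $O'$ is supported at distance at least $\rho$ from it, then
\begin{equation}
\|[O(s),O']\|\le C\|O\|\|O'\|\sum_{n\ge\rho}\frac{(C|s|)^n}{n!}.
\label{eq:LR}
\end{equation}

Put $r=\lfloor\ell/2\rfloor$ and $v=(r,\dots,r)$.
Let $H$ have all $J_{uw}=I$ and no fields, and let $H'=H+V$ with $V=\tfrac32\varepsilon Z_v$.
The gauge invariant $|h_v|$ equals $0$ for $H$ and $3\varepsilon$ for $H'$.
The protocol must therefore distinguish the two.

The ball $B$ of radius $r-1$ around $v$ is hidden.
Let $H_B$ be the sum of the terms of $H$ inside $B$, and define
\[
W(s)=e^{-i(H_B+V)s}e^{iH_Bs},\qquad
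\frac{dW}{ds}=-iW\,e^{-iH_Bs}Ve^{iH_Bs}.
\]
Only the $O(r^{d-1})$ bonds leaving $B$ contribute to $[H-H_B,W(s)]$.
They are at distance $r-1$ from $v$.
The differential equation and Eq.~\eqref{eq:LR} give, for $s\le T$,
\[
\|[H-H_B,W(s)]\|\le\varepsilon\,\frac{C^r}{(r-1)!}.
\]

Purify one shot, so that all intermediate operations are unitaries on probes and ancillas.
Let $U(s)$ and $U'(s)$ be the total unitaries under $H$ and $H'$.
The operator $U'^\dagger WU$ is unchanged by the control unitaries, since they commute with $W$.
Between them,
\[
\frac{d}{ds}\,U'^\dagger WU=i\,U'^\dagger[H-H_B,W]\,U.
\]
At the end of the shot, therefore,
\[
\|U'-WU\|\le\Delta:=\varepsilon\,(C/\ell)^{\ell/2}.
\]

The unitary $W$ acts only on hidden spins and does not affect the outcome.
Hence the two outcome distributions satisfy $\sum_o\sqrt{p(o)p'(o)}\ge1-\Delta^2/2$.
This holds for every choice of shot.
Conditioning on successive outcomes shows that the same overlap for the complete records is at least $1-N_{\rm tot}\Delta^2/2$.
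Success with probability $2/3$ requires total variation distance at least $1/3$, and hence overlap at most $\sqrt{8/9}$.
It follows that $N_{\rm tot}\ge1/(9\Delta^2)\ge\varepsilon^{-2}(c\ell)^\ell$. \qed

\subsection{Proof of Proposition~\ref{prop:single}}

Let $a$ be the probe, and let $E\ge N-1$ be the number of bonds.
For $\theta\in[-\tfrac14,\tfrac14]^E$, let $H_\theta$ have exchange matrices $(\tfrac34+\theta_e)I$ and no fields.
Put
\[
q=1+\lfloor T/t_0\rfloor,\qquad k=\Bigl\lfloor\frac{E-1}{9q}\Bigr\rfloor.
\]
Map $\theta$ to the derivatives of orders $0,\dots,k-1$ of the nine entries of $C_{aa}$ at the times $0,t_0,\dots,(q-1)t_0$.
This is a continuous map into a space of dimension at most $E-1$.
Apply the Borsuk--Ulam theorem on the boundary of the parameter cube.
It gives a $\theta$ with $\max_e|\theta_e|=\tfrac14$ such that $\theta$ and $-\theta$ have the same image.

Expand around the nearest earlier grid time and use Eq.~\eqref{eq:analytic}.
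On $[0,T]$, the entries of $C_{aa}$ for $H_\theta$ and $H_{-\theta}$ differ by at most $2\sum_{n\ge k}2^{-n}=2^{2-k}$.
Free evolution acts on the probe as a unital qubit channel determined by $C_{aa}(t)$.
The outcome distributions of any one shot are therefore within $C2^{-k}$ in total variation.
For $N_{\rm tot}$ adaptive shots the distance is at most $CN_{\rm tot}2^{-k}$.

On some bond, the gauge invariant $\|J\|$ equals $1$ for one Hamiltonian and $\tfrac12$ for the other.
An estimate of precision $1/8$ distinguishes them.
Hence $N_{\rm tot}\ge2^k/(3C)\ge c\,e^{cN}$. \qed

\end{document}
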